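\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\bbE{\mathbb{E}}
\def\bbH{\mathbb{H}}
\def\bbP{\mathbb{P}}
\def\calF{\mathcal{F}}
\def\calH{\mathcal{H}}
\def\FDR{\operatorname{FDR}}
\def\FDP{\operatorname{FDP}}
\def\mFDP{\operatorname{mem-FDP}}
\def\mFDR{\operatorname{mem-FDR}}
\def\one{\mathbf{1}}

\title{The FDP as a Running Average:\\ A One-Step Proof of Online FDR Control for e-GAI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The e-GAI framework \citep{zhang2025egai} tests a stream of hypotheses with conditionally valid e-values. Its main theorem bounds the online false discovery rate (FDR) by the mean of an oracle estimate of the false discovery proportion (FDP). The published proof fixes a horizon, bounds the number of discoveries at that horizon from below, and passes through three intermediate sums. This note proves the theorem by looking at a single test. The FDP is a running average, so a false discovery raises it by at most the weight of one new entry, and Markov's inequality bounds the chance that this happens. The product of these two bounds is the increment of the oracle estimate. The same argument covers p-values and decaying memory. Since the published proof is already short, the saving is mainly in structure and only modestly in length.
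\end{abstract}

\section{Introduction}

A system that monitors a sensor or a price series must decide whether to raise each alarm before it sees the next observation. Online multiple testing seeks to keep the share of false alarms small in this situation.

Let $\bbH_1,\bbH_2,\ldots$ be null hypotheses with fixed unknown labels, $\theta_j=0$ for a true hypothesis and $\theta_j=1$ for a false one. Write $\delta_j\in\{0,1\}$ for the indicator that $\bbH_j$ is rejected, $R_t=\sum_{j\le t}\delta_j$ for the number of discoveries, and $\calH_0(t)=\{j\le t:\theta_j=0\}$. The false discovery proportion and the false discovery rate \citep{benjamini1995controlling} at time $t\ge 0$ are
\[
\FDP(t)=\frac{\sum_{j\in\calH_0(t)}\delta_j}{R_t\vee1},
\qquad
\FDR(t)=\bbE[\FDP(t)].
\]
Suppose $\bbH_j$ is tested at level $\alpha_j$ with a conditionally valid e-value. The main theorem of \citet[Theorem 3.1]{zhang2025egai} says that $\FDR(t)\le\alpha$ whenever the oracle estimate
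\begin{equation}\label{eq:oracle}
\FDP^*_{\mathrm e}(t)=\sum_{j\in\calH_0(t)}\frac{\alpha_j}{R_{j-1}+1}
\end{equation}
has mean at most $\alpha$. The guarantees for their e-LORD and e-SAFFRON procedures rest on this theorem.

\paragraph{Related works.}
Online testing with an error budget began with \citet{foster2008alpha}. Levels proportional to $R_{j-1}+1$ come from the LOND procedure of \citet{javanmard2015online}. Their Theorem 2.1 is the closest predecessor of the e-GAI theorem. It treats deterministic ratios $\alpha_j/(R_{j-1}+1)$ and assumes only a bound on conditional rejection probabilities. The idea of working with such a bound, used below, is already there.

For e-values, \citet{xu2024online} analyzed e-LOND through the inequality $\delta_j\le\alpha_je_j$, as \citet{wang2022false} had done offline. \citet[Proposition 2.1]{fischer2024online} gave a short proof for all self-consistent rejection sets, and \citet[Proposition 5]{xu2026improving} extended the result to compound e-values. \citet{kuang2026score} improved the e-GAI procedures with a sharper bound on the conditional mean of $\delta_j$. Like \citet{zhang2025egai}, they justify the denominator $R_{j-1}+1$ as a lower bound for the later count $R_t$. These e-value arguments all start from the share that each false discovery has in the final rejection set. The most direct earlier proof of the full e-GAI theorem known to us is the original one, recalled in Section~\ref{sec:recap}.

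The tools used here are classical. The update rule for a running mean is textbook material; see, for example, \citet{welford1962note}. One-step drift arguments appear in \citet{foster2008alpha} and \citet{javanmard2018online}, where they are applied to linear combinations of the wealth and the discovery counts. We apply such an argument to the ratio $\FDP(t)$ itself. We are not aware of an earlier proof of the e-GAI theorem in this form.

\paragraph{Our contributions.}
\begin{itemize}
\item We prove the e-GAI theorem at full strength from one estimate about one test (Theorem~\ref{thm:main}, proved in Appendix~\ref{app:main}). The only outside result used is Markov's inequality.
\item The same proof gives the three companion theorems of \citet{zhang2025egai} on decaying memory and p-values. No lower bound for a future discounted count has to be found.
\item The one-step view retains information that the published proof discards in its first inequality. As an illustration, the additive error budget can be relaxed to a multiplicative one (Proposition~\ref{prop:product}).
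\end{itemize}
Table~\ref{tab:compare} sets the two proofs side by side.

\begin{table}[t]
\caption{Two proofs of the e-GAI theorem.}
\label{tab:compare}
\centering
\small
\vskip 0.1in
\begin{tabular}{lll}
\toprule
 & \citet{zhang2025egai} & This note\\
\midrule
Quantity bounded & FDP at the horizon $t$ & Change in FDP at one test\\
Role of $R_{j-1}+1$ & Lower bound for a future count & Number of entries in an average\\
Sums between $\FDP$ and $\FDP^*_{\mathrm e}$ & Three & None\\
Probabilistic input & Markov's argument, inside the sum & Markov's inequality\\
Decaying memory & New bound involving $d^{t-j}$ & Replace $R_{j-1}$ by $dR^{\mathrm d}_{j-1}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Test Statistics \& Testing Levels}

Let $(\calF_j)_{j\ge0}$ be a filtration such that $\delta_j$ is $\calF_j$-measurable and the level $\alpha_j\in[0,\infty)$ is $\calF_{j-1}$-measurable. \citet{zhang2025egai} use $\calF_j=\sigma(\delta_1,\ldots,\delta_j)$; larger filtrations are also allowed here.

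With e-values $e_j\ge0$, the decision is $\delta_j=\one\{e_j\ge1/\alpha_j\}$, read as $0$ when $\alpha_j=0$. The e-values are \emph{conditionally valid} if
\begin{equation}\label{eq:evalid}
\bbE[e_j\mid\calF_{j-1}]\le1\quad\text{whenever }\theta_j=0.
\end{equation}
With p-values, the decision is $\delta_j=\one\{p_j\le\alpha_j\}$. The p-values are \emph{conditionally super-uniform} if
\begin{equation}\label{eq:pvalid}
\bbP(p_j\le u\mid\calF_{j-1})\le u\quad\text{for all }u\in[0,1],\text{ whenever }\theta_j=0.
\end{equation}
Nothing else is assumed about dependence, and the levels need not be monotone in past decisions.

\subsection{Recap: The Published Proof}\label{sec:recap}

For comparison only, we recall the argument of \citet[Appendix A.1]{zhang2025egai}. With all sums taken over $j\in\calH_0(t)$, it reads
\begin{equation}\label{eq:old}
\begin{aligned}
\FDR(t)&\le\bbE\left[\sum\frac{\delta_j}{R_{j-1}+1}\right]
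\le\bbE\left[\sum\frac{\alpha_je_j}{R_{j-1}+1}\right]\\
&=\bbE\left[\sum\frac{\alpha_j\bbE[e_j\mid\calF_{j-1}]}{R_{j-1}+1}\right]
\le\bbE\left[\FDP^*_{\mathrm e}(t)\right].
\end{aligned}
\end{equation}
The obstacle on this route is that the $j$th term of $\FDP(t)$ depends, through $R_t$, on decisions made after time $j$. The first inequality removes that dependence by comparing every rejection time with the horizon.

\section{The FDP as a Running Average}

In this section, we state the theorem and explain why its oracle estimate has the form \eqref{eq:oracle}. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[\citealp{zhang2025egai}, Theorem 3.1]\label{thm:main}
If the e-values satisfy \eqref{eq:evalid}, then $\FDR(t)\le\bbE[\FDP^*_{\mathrm e}(t)]$ for every $t$. In particular, $\bbE[\FDP^*_{\mathrm e}(t)]\le\alpha$ implies $\FDR(t)\le\alpha$.
\end{theorem}

The FDP is the average of a list with one entry per discovery: $1$ for a false discovery and $0$ for a true one. A rejection at time $j$ appends entry number $R_{j-1}+1$. Each term of \eqref{eq:oracle} therefore factors as
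\[
\underbrace{\alpha_j}_{\text{bound on the chance of a rise}}
\times
\underbrace{\frac{1}{R_{j-1}+1}}_{\text{bound on the size of the rise}}.
\]
The change in the FDP at time $j$ does not involve later decisions, so the obstacle of Section~\ref{sec:recap} never arises.

\begin{remark}[Extent of the simplification]
The two proofs are related. Summing the bound on the size of a rise along a sample path recovers the first inequality of \eqref{eq:old}, and the rest of \eqref{eq:old} is Markov's argument. Little room is left for removing ingredients, because for $t=1$ the theorem is Markov's inequality, and both factors above are sharp. To see the sharpness, let $r$ false hypotheses be rejected with certainty. Then test one true hypothesis at level $a\in(0,1)$, with an e-value equal to $1/a$ with probability $a$ and to $0$ otherwise. This gives $\FDR(r+1)=a/(r+1)=\FDP^*_{\mathrm e}(r+1)$.
\end{remark}

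\section{Further Discussions on the One-Step Argument}

In this section, we apply the same argument in three other situations. None of this is needed for Theorem~\ref{thm:main}.

\subsection{Decaying Memory}

To emphasize recent discoveries, \citet{ramdas2017online} discount older ones by a factor $d\in(0,1]$ per step. Put $R^{\mathrm d}_t=\sum_{j\le t}d^{t-j}\delta_j$ and, with $0/0=0$,
\[
\mFDP(t)=\frac{\sum_{j\in\calH_0(t)}d^{t-j}\delta_j}{R^{\mathrm d}_t},
\qquad
\mFDR(t)=\bbE[\mFDP(t)].
\]

\begin{theorem}[\citealp{zhang2025egai}, Theorem 4.1]\label{thm:mem}
If the e-values satisfy \eqref{eq:evalid}, then for every $t$,
\[
\mFDR(t)\le\bbE\left[\sum_{j\in\calH_0(t)}\frac{\alpha_j}{dR^{\mathrm d}_{j-1}+1}\right].
\]
\end{theorem}

The average is now weighted. At time $j$ the old entries have total weight $dR^{\mathrm d}_{j-1}$ and a new entry has weight one, which determines the denominator. The bound also holds if $\mFDP(t)$ is defined with denominator $R^{\mathrm d}_t\vee1$, since that can only make it smaller.

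\subsection{Extension to p-values}

The e-values serve only to bound the conditional probability of rejecting a true hypothesis. Condition \eqref{eq:pvalid} supplies that bound directly.

\begin{theorem}[\citealp{zhang2025egai}, Theorems 4.3 and B.4]\label{thm:p}
The conclusions of Theorems~\ref{thm:main} and~\ref{thm:mem} hold for p-values that satisfy \eqref{eq:pvalid}.
\end{theorem}

\subsection{A Multiplicative Budget}

A false discovery at time $j$ raises the FDP by exactly $(1-\FDP(j-1))/(R_{j-1}+1)$. The proof of Theorem~\ref{thm:main} bounds the numerator by one. Keeping the numerator gives an FDR analogue of the correction of \citet{sidak1967rectangular}, whose online version for the familywise error rate is studied by \citet{tian2021online}.

\begin{proposition}\label{prop:product}
Suppose the tests use e-values satisfying \eqref{eq:evalid} or p-values satisfying \eqref{eq:pvalid}. Let $\alpha\in(0,1)$, and suppose $w_j=\alpha_j/(R_{j-1}+1)<1$ for $j\in\calH_0(t)$. If $\prod_{j\in\calH_0(t)}(1-w_j)\ge1-\alpha$ almost surely, then $\FDR(t)\le\alpha$.
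\end{proposition}

For example, e-LORD takes $w_j=\alpha\gamma_j$ with predictable $\gamma_j\ge0$ of total sum at most one. Proposition~\ref{prop:product} permits $w_j=1-(1-\alpha)^{\gamma_j}$, which is at least $\alpha\gamma_j$ by concavity. The gain is small: at most a factor $-\log(1-\alpha)/\alpha$, or about $1.026$ when $\alpha=0.05$.

The proposition cannot be obtained by bounding the first intermediate sum in \eqref{eq:old}. Use these larger $w_j$ with fixed positive $\gamma_1,\ldots,\gamma_t$ summing to one, where $t\ge2$. Let all hypotheses be true, with independent uniform p-values. Then
\[
\FDR(t)=\bbP(R_t\ge1)=1-\prod_{j\le t}(1-w_j)=\alpha.
\]
The intermediate sum equals $\sum_{k=1}^{R_t}1/k$, and its mean exceeds $\alpha$ because $\bbP(R_t\ge2)>0$.

\section{Summary}

At every test, the conditional expected increase of the FDP is at most the increase of the e-GAI oracle estimate. This observation proves the main theorem of \citet{zhang2025egai} and its versions for decaying memory and p-values.

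We end with two remarks on scope. First, the argument uses conditional validity, as the e-GAI theorem does. It does not replace the analysis of e-LOND for e-values that are only marginally valid \citep{xu2024online}. Second, the proof ignores the fall in the FDP caused by a true discovery. It would be interesting to know when a procedure can turn that fall into additional budget without knowing the labels.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Condition on $\calF_{j-1}$, which fixes $\alpha_j$, $r=R_{j-1}$ and $x=\FDP(j-1)$. The FDP can rise at time $j$ only if $\bbH_j$ is true and is rejected, and it then becomes $\frac{rx+1}{r+1}\le x+\frac1{r+1}$. By Markov's inequality and \eqref{eq:evalid}, a true $\bbH_j$ is rejected with probability at most $\alpha_j$. Hence
\[
\bbE[\FDP(j)-\FDP(j-1)\mid\calF_{j-1}]\le\one\{\theta_j=0\}\,\frac{\alpha_j}{R_{j-1}+1}.
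\]
Take expectations and sum over $j\le t$, using $\FDP(0)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mem}}

\begin{proof}
Put $r=dR^{\mathrm d}_{j-1}$ and $x=\mFDP(j-1)$. Then $\mFDP(j)$ has numerator $rx+(1-\theta_j)\delta_j$ and denominator $r+\delta_j$. It is therefore at most $x$ unless $\bbH_j$ is true and is rejected, in which case it equals $\frac{rx+1}{r+1}$. The proof of Theorem~\ref{thm:main} applies with these values of $r$ and $x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:p}}

\begin{proof}
Since $\alpha_j$ is $\calF_{j-1}$-measurable, \eqref{eq:pvalid} gives $\bbP(p_j\le\alpha_j\mid\calF_{j-1})\le\alpha_j$ when $\theta_j=0$. Use this in place of Markov's inequality in the two proofs above.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:product}}

\begin{proof}
For $0\le j\le t$, let $Y_j=1-\FDP(j)$ and $P_j=\prod_{i\in\calH_0(j)}(1-w_i)$. Then $Y_0=P_0=1$. For $j\ge1$, the variable $P_j$ is $\calF_{j-1}$-measurable and lies in $[1-\alpha,1]$.

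If $\theta_j=1$, then $Y_j\ge Y_{j-1}$ and $P_j=P_{j-1}$. If $\theta_j=0$, then
\[
Y_j=Y_{j-1}\left(1-\frac{\delta_j}{R_{j-1}+1}\right),
\qquad
P_j=P_{j-1}(1-w_j),
\qquad
\bbE[\delta_j\mid\calF_{j-1}]\le\alpha_j.
\]
In both cases $\bbE[Y_j/P_j\mid\calF_{j-1}]\ge Y_{j-1}/P_{j-1}$. Therefore
\[
1\le\bbE\left[\frac{Y_t}{P_t}\right]\le\frac{1-\FDR(t)}{1-\alpha},
\]
which gives $\FDR(t)\le\alpha$.
\end{proof}

\end{document}
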